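# Sharp Thresholds for Probabilistic Predictors of Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exponential family models whose outputs are permutations and whose scores have unary and pairwise terms. Uniform sampling is trivial in this output space, and we ask how strong the pairwise terms may be before the partition function becomes hard to approximate. Suppose that unary weights have bounded ratios and that pair weights in $[1-\kappa,1+\kappa]$ sit on the edges of a template graph. We show that the threshold is (i) $\kappa=1/(\Delta-1)$ for templates of maximum degree $\Delta$, (ii) the Kesten–Stigum bound $\kappa=1/\sqrt{\Delta-1}$ for forests, and (iii) the Ising critical point for lattices. Below the threshold we give a fully polynomial randomised approximation scheme and a sampler. Above it no such scheme exists unless NP = RP. The algorithm rests on a van der Waerden-type estimate for interacting variables.

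## 1 Introduction

Graph matching, label ranking and route prediction are structured prediction problems in which the output is a bijection. An exponential family predictor has the form $p(y|x,\theta)=\exp(\langle\phi(x,y),\theta\rangle)/Z(\theta|x)$, and maximum-a-posteriori (MAP) training minimises

$$\lambda\|\theta\|^2+\frac1T\sum_{i=1}^T\big[\ln Z(\theta|x_i)-\langle\phi(x_i,y_i),\theta\rangle\big]. \tag{1}$$

Vembu, Gärtner and Boley (2009) asked what can be computed when the output space has a uniform sampler. They proved that exact evaluation of $Z$ is NP-hard for cycles. They also gave an approximation scheme whose cost contains the factor $\exp(2BR)$, where $\|\theta\|\le B$ and $\|\phi\|\le R$. This factor is polynomial only if the entire score varies by $O(\ln n)$. It is exponential in the usual situation, where each of $n$ parts contributes a constant. We determine the extent of the tractable region in that situation.

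Let $V$ be a set of $n$ positions and $L$ a set of $n$ labels. For fixed $x$ and $\theta$, a pairwise model is given by positive weights $a_u(i)$ and $b_{uv}(i,j)=b_{vu}(j,i)$, which we take to be rational. Put

$$w(y)=\prod_u a_u(y_u)\prod_{\{u,v\}}b_{uv}(y_u,y_v)\quad(y\in L^V),\qquad Z=\sum_{y\text{ bijective}}w(y).$$

The instance has *template* $H$ if $b_{uv}\equiv1$ whenever $uv$ is not an edge of $H$. For a graph class $\mathcal H$ and constants $0<\kappa<1<A$, let $\mathrm{PERM}(\mathcal H,\kappa,A)$ be the problem of computing $Z$ when

$$H\in\mathcal H,\qquad |b_{uv}(i,j)-1|\le\kappa,\qquad \max a_u\le A\min a_u .$$

Without pair weights, $Z$ is a permanent and can be approximated (Jerrum et al., 2004). With them, it is the partition function of the quadratic assignment problem. The best general result known to us is due to Barvinok and Soberón (2016). They give a deterministic quasi-polynomial algorithm for symmetric, possibly complex, pair weights with $\kappa\le0.1/\Delta$, and they ask for the best constant. Constraints on a bounded number of label counts have been handled by rejection and local limit theorems (Carlson et al., 2022; Jain et al., 2022). Those methods need the constraint to hold with inverse polynomial probability, whereas a random map is a bijection with probability about $e^{-n}$.

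### 1.1 Our Contributions

We locate the threshold $\kappa_c$ for three classes of templates, with $\Delta\ge3$ and $D\ge2$. Here $\beta_c(D)$ is the critical inverse temperature of the Ising model on $\mathbb Z^D$.

| Templates $\mathcal H$ | Threshold $\kappa_c$ |
|---|---|
| graphs of maximum degree at most $\Delta$ | $1/(\Delta-1)$ |
| forests of maximum degree at most $\Delta$ | $1/\sqrt{\Delta-1}$ |
| finite subgraphs of $\mathbb Z^D$ | $\tanh\beta_c(D)$, which is $\sqrt2-1$ for $D=2$ |

Specifically,

- we prove hardness for every $\kappa>\kappa_c$, even on forests, where the sum over all maps $V\to L$ is computable by dynamic programming (Section 2.1);
- we show that a convex program determines $Z$ within a polynomial factor whenever an associated Ising model has bounded covariance (Section 2.2);
- we turn this estimate into a polynomial-time sampler and approximation scheme (Section 3);
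- we verify the covariance condition for every $\kappa<\kappa_c$, and answer the question of Barvinok and Soberón for real weights and randomised algorithms (Section 4).

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $d_{\rm tv}$ for total variation distance, and $\operatorname{osc}t=\max t-\min t$. An FPRAS achieves relative error $\epsilon$ with probability $3/4$, in time polynomial in the input length and $1/\epsilon$.

For couplings $J_{uv}\ge0$ and fields $h_u\ge0$, the symbol $\mathbb E_{J,h}$ denotes expectation under the Ising law on $\{\pm1\}^V$ proportional to $\exp(\sum_{\{u,v\}}J_{uv}s_us_v+\sum_uh_us_u)$. Under this law, expectations of spin products are nonnegative and increasing in $J$ and $h$ (Griffiths, 1967). The Ising law *on a graph* has zero field and $\tanh J_{uv}=\kappa$ on the edges, so it is proportional to $\prod_{uv\in E}(1+\kappa s_us_v)$.

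## 2 The Partition Function of Permutations: Hardness Results and Approximations

### 2.1 Hardness Above the Threshold

**Theorem 2.1** *Let $\mathcal H$ be the class of forests or the class of lattice subgraphs in the table, and let $\kappa>\kappa_c$ and $A>1$. For some $\gamma>0$, it is NP-hard under Turing reductions to approximate $\mathrm{PERM}(\mathcal H,\kappa,A)$ within a factor $\exp(n^\gamma)$.*

After decreasing $\kappa$, we may assume that it is rational. As in Sly (2010), we encode a cut by the phases of gadgets. Our gadgets, however, are not joined by edges. They interact only by competing for labels. The following lemma, proved in Appendix B, describes this interaction.

**Lemma 2.2** *Let $M$ be an $m\times m$ matrix, $m\ge2$, with zero row sums and $|M_{ui}|\le\eta\le1/2$. Let $\rho$ be its vector of column means. Then, with absolute implied constants,*

$$\ln\operatorname{per}(1+M_{ui})=\ln m!-e^{O(\eta)}\|\rho\|^2/2+O(\ln m).$$

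This will let us penalise the squares of linear forms in the spins, provided that their coefficients are small. We use such penalties to build Boolean variables.

**Definition 2.1** *An $\epsilon$-switch in $\mathcal H$ consists of constants $p\ge0$, $\delta>0$ and an algorithm. Given a large integer $g$, the algorithm produces in time $g^{O(1)}$ a graph $G\in\mathcal H$ with between $g$ and $O(g)$ vertices, a linear form $Y$ in its spins, and a sum $q$ of $p$ squares of linear forms. We require that:*

1. *all these linear forms have rational coefficients of size $O(g^{-1/2-\delta})$;*
2. *$\mathbb Ee^{-q}=\Omega(1)$ under the Ising law on $G$;*
3. *after this law is reweighted by $e^{-q}$, we have $\Pr(\,||Y|-1|>\epsilon)\le\epsilon$.*

**Lemma 2.3** *If $(\Delta-1)\kappa^2>1$, forests of maximum degree at most $\Delta$ have an $\epsilon$-switch for every $\epsilon\in(0,1)$.*

**Proof** Let $d=\Delta-1$, and let $G$ be the complete $d$-ary tree of depth $h+\ell$. Here $\ell=\lceil\log_dg\rceil$, and $h$ is a constant to be chosen. For each vertex $x$ at depth $h$, put

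$$X_x=(d\kappa)^{-\ell}\sum_{v\text{ leaf below }x}s_v .$$

The coefficients are at most $g^{-1/2-\delta}$, where $\delta=\ln(d\kappa^2)/(2\ln d)>0$.

The edge products $s_us_v$ are independent with mean $\kappa$. Hence $X_x=s_x\xi_x$, where the $\xi_x$ are i.i.d. and independent of the spins down to depth $h$. As a function of $\ell$, each $\xi_x$ is the martingale of Kesten and Stigum (1966), with mean 1. Grouping pairs of leaves by their last common ancestor gives $\mathbb E\xi_x^2\le\sum_{j\ge0}(d\kappa^2)^{-j}<\infty$. So it converges in $L^2$ to a variable $\xi$ of mean 1. We first work in the limiting model, where the $\xi_x$ are independent copies of $\xi$.

Choose a rational $c>0$ so small that $\mathbb E[\xi e^{-c\xi^2}]\ge\frac12\mathbb E[e^{-c\xi^2}]$. For $0\le\omega\le c/2$, define

$$S=d^{-h/2}\sum_xX_x,\qquad q_\omega=c\sum_xX_x^2-\omega S^2=(c-\omega)\sum_xX_x^2+\frac{\omega}{d^h}\sum_{x<x'}(X_x-X_{x'})^2 .$$

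Let $\mathbb E_\omega$ refer to the law reweighted by $e^{-q_\omega}$, and put $\varphi(\omega)=\mathbb E_\omega S^2$.

At $\omega=0$, the law of the top spins is unchanged. The $\xi_x$ remain independent of them and have a common mean of at least $1/2$. Conditioning on the root spin therefore gives $\varphi(0)\ge(d\kappa^2)^h/4$. Since $\varphi'(\omega)=\operatorname{Var}_\omega(S^2)$,

$$\int_0^{c/2}\frac{\operatorname{Var}_\omega(S^2)}{\varphi(\omega)^2}\,d\omega=\frac1{\varphi(0)}-\frac1{\varphi(c/2)}\le4(d\kappa^2)^{-h}.$$

For large $h$, the continuous integrand is less than $\epsilon^3/4$ at some rational $\omega$. Fix these values. By Chebyshev's inequality, $|S^2/\varphi(\omega)-1|\ge\epsilon/2$ has probability less than $\epsilon$. Take $Y$ to be a rational multiple of $\sum_xX_x$ sufficiently close to $S/\sqrt{\varphi(\omega)}$. Then $\Pr_\omega(\,||Y|-1|\ge\epsilon)<\epsilon$.

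Put $q=q_\omega$. Every positive rational is a sum of rational squares, so $q$ is a sum of a fixed number of squares of rational forms in the $X_x$. Finally, $e^{-q}$ is a bounded, positive, continuous function of $(X_x)$. As $\ell\to\infty$, its expectation thus has a positive limit, and the reweighted laws converge weakly. The event $||Y|-1|\ge\epsilon$ is closed, so all three conditions hold for large $g$. □

**Lemma 2.4** *If $\kappa>\tanh\beta_c(D)$, finite subgraphs of $\mathbb Z^D$ have an $\epsilon$-switch for every $\epsilon\in(0,1)$.*

**Proof** In this regime, the absolute mean spin of a box $G$ with free boundary conditions converges in probability to the spontaneous magnetisation $m^*>0$ as the box grows. For $D=2$ see Cesi et al. (1996), and for $D\ge3$ see Pisztora (1996) together with Bodineau (2005, 2006). Take $q=0$ and $Y=\sum_vs_v/(\tilde m|G|)$, where $\tilde m$ is a fixed rational close to $m^*$. □

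**Proof** (of Theorem 2.1) Let $\Gamma$ be a cubic graph on $N$ vertices, and let $U\le3N/2$ be the least number of edges left uncut by a bipartition. For some constant $\zeta>0$, estimating $U$ within $\zeta N$ is NP-hard (Alimonti & Kann, 2000). Fix an integer $\tau\ge1$ with $\tau^2\ge1/\zeta$, and an $\epsilon$-switch with $\epsilon=e^{-12\tau^2}$. Take $g=N^{\lceil2/\delta\rceil}$.

*Encoding the cut.* Let $H_0$ consist of one copy of $G$ for each vertex $x$ of $\Gamma$, with forms $q_x$ and $Y_x$. Define

$$Q_0=\sum_xq_x,\qquad Q_1=Q_0+\tau^2\sum_{xx'\in E(\Gamma)}(Y_x+Y_{x'})^2,\qquad E_j=\mathbb Ee^{-Q_j},$$

with expectations under the Ising law on $H_0$. After reweighting by $e^{-Q_0}$, the $Y_x$ are independent and symmetric. Call $x$ bad if $||Y_x|-1|>\epsilon$. The signs of the $Y_x$ leave at least $U$ edges uncut, and each bad vertex meets at most three of them. Hence

$$E_1/E_0\le e^{-4\tau^2(1-\epsilon)^2U}(1+\epsilon e^{12\tau^2})^N.$$

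Restricting to the event that no vertex is bad and the signs form a fixed optimal cut gives

$$E_1/E_0\ge\Big(\frac{1-\epsilon}2\Big)^Ne^{-4\tau^2(1+\epsilon)^2U-6\tau^2\epsilon^2N}.$$

By the choice of $\epsilon$ and condition 2,

$$|\ln(E_1/E_0)+4\tau^2U|\le N,\qquad \ln E_j=O(N). \tag{2}$$

*Realising the penalty.* Let $H$ consist of two copies of $H_0$. It belongs to $\mathcal H$ and has $n=2m=\Theta(Ng)$ vertices. Fix $j\in\{0,1\}$, and let $Q$ be the sum of the two copies of $Q_j$. Write

$$Q=\sum_{c=1}^r\Lambda_c^2,\qquad\Lambda_c(s)=\sum_u\lambda_{cu}s_u,$$

where $1\le r=O(N)$ and $\lambda_{cu}=O(g^{-1/2-\delta})$. Zero forms are allowed. Let $\bar\lambda_c$ be the mean of $\lambda_{cu}$ over all $n$ vertices.

Give $m$ labels the sign $\sigma_i=+1$ and the other $m$ the sign $\sigma_i=-1$. On every edge of $H$, put $b_{uv}(i,i')=1+\kappa\sigma_i\sigma_{i'}$.

Let $k=\lfloor\sqrt{m/(2r)}\rfloor$, and reserve $2k^2$ positive labels for each $c$. On half of them put $M_{ui}=(n/k)(\lambda_{cu}-\bar\lambda_c)$, and on the other half its negative. Put $M_{ui}=0$ for all other labels, and set $a_u(i)=1+M_{ui}$. All row and column sums of $M$ vanish, and

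$$\max|M_{ui}|=O(\sqrt{nr}\,g^{-1/2-\delta})=O(Ng^{-\delta})=O(1/N).$$

For large $N$ this is an instance of $\mathrm{PERM}(\mathcal H,\kappa,A)$. Call its partition function $Z_j$.

Group the bijections by their sign patterns $s_u=\sigma_{y_u}$. These patterns are balanced, meaning that $\sum_us_u=0$. Given $s$, the negative labels contribute $m!$. The positive labels contribute a permanent on the rows with $s_u=1$. For a label $i$ reserved for $c$, the corresponding column mean is

$$\rho_i=\frac1n\sum_u(1+s_u)M_{ui}=\pm\Lambda_c(s)/k .$$

Thus $\|\rho\|^2/2=Q(s)$. Let $Z_H=\sum_s\prod_{uv\in E(H)}(1+\kappa s_us_v)$. Lemma 2.2 gives

$$Z_j=(m!)^2Z_H\,e^{O(\ln n)}\,\mathbb E\big[\mathbf 1_{\rm bal}\,e^{-(1+O(1/N))Q}\big],$$

with errors bounded uniformly in $s$.

After reweighting by $e^{-Q}$, the total spins of the two copies of $H_0$ are i.i.d., symmetric, and take at most $m+1$ values. They therefore cancel with probability at least $1/(m+1)$. So $W=\mathbf 1_{\rm bal}e^{-Q}\in[0,1]$ satisfies

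$$\ln\mathbb EW=2\ln E_j+O(\ln n)=O(N).$$

Jensen's inequality gives $\mathbb EW^{1+\eta}\ge(\mathbb EW)^{1+\eta}$ and $\mathbb EW^{1-\eta}\le(\mathbb EW)^{1-\eta}$. Taking $\eta=O(1/N)$, we obtain

$$\ln Z_j=\ln\big((m!)^2Z_H\big)+2\ln E_j+O(\ln n).$$

The first term is the same for both values of $j$. By (2), estimates of $Z_0$ and $Z_1$ within factors $e^N$ determine $8\tau^2U$ within $5N$, and hence $U$ within $\zeta N$. Since $n=N^{O(1)}$, the theorem follows. □

For unrestricted templates, hardness is inherited from a known result.

**Proposition 2.5** *If $(\Delta-1)\kappa>1$, the problem on graphs of maximum degree at most $\Delta$ has no FPRAS unless NP = RP.*

**Proof** This is known for the antiferromagnetic Ising sum $\sum_s\prod_{uv\in E}(1-\kappa s_us_v)$ (Sly & Sun, 2014; Galanis et al., 2016). That sum equals $\sum_{j=0}^nZ^{(j)}/(j!(n-j)!)$, where the instance $Z^{(j)}$ has $j$ positive labels, $a_u\equiv1$, and edge weights $1-\kappa\sigma_i\sigma_{i'}$. □

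### 2.2 Approximating the Partition Function by a Convex Program

The positive results hold under one condition, which does not require bounded degree.

**Definition 2.2** *An instance is $(K,\chi)$-admissible if there are symmetric couplings $J_{uv}\ge0$, with $J_{uu}=0$, such that*

$$\frac{\max b_{uv}}{\min b_{uv}}\le e^{2J_{uv}},\qquad\frac{\max a_u}{\min a_u}\exp\Big(2\sum_vJ_{uv}\Big)\le K,\qquad\|C\|\le\chi,$$

*where $C_{uv}=\mathbb E_{J,0}[s_us_v]$.*

From here to the end of Section 3, implied constants depend only on $K$ and $\chi$. Changing one coordinate of $y$ changes $w(y)$ by a factor of at most $K$. Appendix A derives the following bound by the method of Ding, Song and Sun (2023).

**Lemma 2.6** *For an admissible instance, let $\mu(y)\propto w(y)\prod_uf_u(y_u)$ on $L^V$, where the $f_u\ge0$ are arbitrary nonzero functions. Let $u\ne v$, and let $\mu^i$ be the law of $y_v$ given $y_u=i$. For all feasible $i,i'$ and all $j$,*

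$$d_{\rm tv}(\mu^i,\mu^{i'})\le C_{uv},\qquad\mu^i(j)\le(1+O(C_{uv}))\,\mu^{i'}(j).$$

For an admissible instance $I$ with $k$ positions and $k$ labels, define

$$F(t)=\ln\sum_{y\in L^V}w(y)\exp\Big(\sum_ut_{y_u}\Big)-\sum_it_i,\qquad\Phi(I)=\min_{t\in\mathbb R^L}F(t).$$

The number $e^{\Phi(I)}$ is the capacity, in the sense of Gurvits (2008), of the generating polynomial of the label counts. Like Gurvits, we remove one label at a time. His argument needs a real stable polynomial, and pair weights in general destroy stability. We use a Poisson approximation in its place.

Let $\mu_t(y)\propto w(y)\exp(\sum_ut_{y_u})$, and let $N_i$ count the positions with label $i$. Then $\partial_iF=\mathbb EN_i-1$, and $\nabla^2F$ is the covariance matrix of the $N_i$. The function $F$ is unchanged by adding a constant to all coordinates, and $F(t)\ge\ln\min w+\operatorname{osc}t$. So the minimum is attained.

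At a minimiser every $\mathbb EN_i$ equals 1, while always $\mathbb EN_i\ge K^{-1}e^{t_i-t_j}\mathbb EN_j$. Hence there is a minimiser in the box $[0,\ln K]^L$. On this box, the conditional probability of any label at one position, given the other positions, lies in $[1/(K^2k),K^2/k]$.

Fix a label $\ell$. Let $I_u$ be the instance obtained by setting $y_u=\ell$, absorbing the resulting factors into the other unary weights, and deleting $u$ and $\ell$. It is $(K,\chi)$-admissible, because deleting a vertex decreases the remaining entries of $C$. Clearly $Z(I)=\sum_uZ(I_u)$. The capacity nearly obeys the same recursion.

**Proposition 2.7** *There is a constant $c=c(K,\chi)$ such that, for $k\ge2$,*

$$\Big|\Phi(I)-1-\ln\sum_ue^{\Phi(I_u)}\Big|\le\frac ck .$$

The proof uses the strong convexity of $F$.

**Lemma 2.8** *If $t\in[0,\ln K]^L$ and $\sum_iz_i=0$, then $z^\top\nabla^2F(t)z\ge\|z\|^2/(2K^2)$.*

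**Proof** The left side is $\operatorname{Var}X$ under $\mu_t$, where $X=\sum_uz_{y_u}$. Put $g_u=z_{y_u}/\mu_t(y_u\mid y_{-u})$. Then

$$\mathbb E[g_u\mid y_{-u}]=0,\qquad\mathbb E[Xg_u]=\|z\|^2,\qquad\mathbb Eg_u^2\le K^2k\|z\|^2.$$

For $u\ne v$, condition on all other positions. Let $p$ be the joint law of $(y_u,y_v)$, with marginals $p_u$ and $p_v$. Its cross ratios $p(i,j)p(i',j')/(p(i,j')p(i',j))$ are at most $e^{4J_{uv}}$. Summing over $i'$ and $j'$ shows that $p_u(i)p_v(j)/p(i,j)\in[e^{-4J_{uv}},e^{4J_{uv}}]$. Since $\sum_iz_i=0$, the conditional expectation of $g_ug_v$ is

$$\sum_{i,j}z_iz_j\Big(\frac{p_u(i)p_v(j)}{p(i,j)}-1\Big)\le(e^{4J_{uv}}-1)\,k\|z\|^2 .$$

Also $\sum_v(e^{4J_{uv}}-1)\le K^2-1$, so $\mathbb E(\sum_ug_u)^2\le2K^2k^2\|z\|^2$. Now apply Cauchy–Schwarz to $\operatorname{Cov}(X,\sum_ug_u)=k\|z\|^2$. □

**Proof** (of Proposition 2.7) Let $L'=L\setminus\{\ell\}$ and $t\in[0,\ln K]^{L'}$. Write $F_u$ for the function $F$ of the instance $I_u$, and put $S(t)=\ln\sum_ue^{F_u(t)}$.

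*Step 1: the count of one label is nearly Poisson.* Give $\ell$ the field $\ln x$, and let $f(x)=F(t,\ln x)+\ln x$. Then $e^{f(x)}$ is a polynomial in $x$, with positive constant term and linear coefficient $e^{S(t)}$. Changing the label at $u$ shows that

$$\alpha_u:=e^{F_u(t)-f(0)}\in\Big[\frac1{K^2k},\frac{2K}k\Big],\qquad\alpha:=f'(0)=\sum_u\alpha_u\in[K^{-2},2K]. \tag{3}$$

Let $p_u=\Pr(y_u=\ell)$, which is at most $Kx/(k-1)$. By Lemma 2.6,

$$x^2|f''(x)|=\Big|\sum_{u\ne v}\operatorname{Cov}(\mathbf 1_{y_u=\ell},\mathbf 1_{y_v=\ell})-\sum_up_u^2\Big|=O\Big(\sum_{u,v}C_{uv}p_up_v\Big)=O(x^2/k).$$

Thus $f(x)=f(0)+\alpha x+O(x^2/k)$. As $S(t)=f(0)+\ln\alpha$, this says that

$$F(t,\ln x)=S(t)+\alpha x-\ln(\alpha x)+O(x^2/k). \tag{4}$$

Apply (4) at a minimiser of $F$ in the box, where $x\le K$. Since $\alpha x-\ln(\alpha x)\ge1$ and $F_u\ge\Phi(I_u)$,

$$\Phi(I)\ge1+\ln\sum_ue^{\Phi(I_u)}-O(1/k).$$

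Taking $x=1/\alpha$ instead gives

$$\Phi(I)\le S(t)+1+O(1/k)\qquad\text{for every }t\in[0,\ln K]^{L'}. \tag{5}$$

*Step 2: one field nearly minimises all the $F_u$.* Let $c_u=\sum_vC_{uv}\ge1$. Individual values $c_u$ may be large, but $\sum_uc_u^2=\|C\mathbf 1\|^2\le\chi^2k$. Choose $u_0$ minimising $c_u$, and let $t$ be a minimiser of $F_{u_0}$ in the box.

Let $\mu^\circ$ be the law on $(L')^V$ proportional to $w(y)\exp(\sum_vt_{y_v})$. Enlarge it by allowing position $u$, and no other, to take the label $\ell$, with field 0. Conditioning the enlarged law on $y_u\ne\ell$ gives $\mu^\circ$. Conditioning it on $y_u=\ell$ gives the law of $I_u$ with field $t$. For $v\ne u$ and $i\in L'$, Lemma 2.6 shows that these two laws give $\{y_v=i\}$ probabilities differing by $O(C_{uv}/k)$. Therefore

$$\partial_iF_u(t)=\mathbb E_{\mu^\circ}N_i-1+O(c_u/k).$$

Subtract the same equation for $u_0$, whose left side is zero. This yields $\|\nabla F_u(t)\|^2=O(c_u^2/k)$. Lemma 2.8, applied on the segment from $t$ to a minimiser of $F_u$ in the box, then gives

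$$F_u(t)-\Phi(I_u)\le K^2\|\nabla F_u(t)\|^2=O(c_u^2/k).$$

By (3), the weights $e^{F_u(t)-S(t)}=\alpha_u/\alpha$ are $O(1/k)$. Jensen's inequality now gives

$$\ln\sum_ue^{\Phi(I_u)}\ge S(t)-\sum_u\frac{\alpha_u}\alpha\,O(c_u^2/k)\ge S(t)-O(1/k).$$

Together with (5), this proves the other inequality. □

**Theorem 2.9** *Every $(K,\chi)$-admissible instance of size $n$ satisfies*

$$|\ln Z-\Phi+n-1|\le c\ln n .$$

**Proof** At size 1 we have $\Phi=\ln Z$. Induction using Proposition 2.7 and $Z(I)=\sum_uZ(I_u)$ bounds the error by $c\sum_{k=2}^n1/k$. □

### 2.3 Gradients and MAP Estimation

Section 3 gives a sampler for the law $w(y)/Z$ on bijections, with any prescribed variation error $\delta$. Since $\nabla_\theta\ln Z(\theta|x)=\mathbb E\phi(x,y)$, one sample estimates this gradient with bias at most $2R\delta$.

Suppose that $\theta$ ranges over a convex set with efficient projection, on which all training instances are $(K,\chi)$-admissible. Projected stochastic gradient descent then minimises (1) over this set, to expected error $\epsilon$, in time polynomial in the input length, $B$, $R$, $\lambda$ and $1/\epsilon$. In particular, the factor $\exp(2BR)$ disappears.

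## 3 Sampling Techniques

We first evaluate $\Phi$. This involves only unconstrained labellings, so the spectral independence method of Anari et al. (2020) applies. Exponentials and logarithms are evaluated to polynomially many bits.

**Lemma 3.1** *For an admissible instance, $\Phi$ can be estimated within $\epsilon$, with probability $1-\delta$, in time polynomial in the input length, $1/\epsilon$ and $\ln(1/\delta)$. For forest templates the algorithm is deterministic.*

**Proof** Let $t$ lie in the box. Condition $\mu_t$ on all but $m\ge2$ positions. The *local walk* moves from a pair $(u,i)$ to a pair $(v,j)$, with $v\ne u$ free, with probability $\Pr(y_v=j\mid y_u=i)/(m-1)$. If its second eigenvalue is always at most $\gamma_m$, then Glauber dynamics has spectral gap at least $k^{-1}\prod_{m=2}^k(1-\gamma_m)$ (Alev & Lau, 2020).

By Lemma 2.6, both conditional expectation operators between $y_u$ and $y_v$ contract oscillations by a factor $C_{uv}$. They are adjoint, and the nontrivial eigenvalues of their product are at most $C_{uv}^2$. Thus, for any functions $f_u$ of $y_u$ and $f_v$ of $y_v$,

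$$|\operatorname{Cov}(f_u,f_v)|\le C_{uv}\sqrt{\operatorname{Var}f_u\operatorname{Var}f_v}.$$

On functions of the position alone, the local walk has eigenvalues $1$ and $-1/(m-1)$. On their orthogonal complement, its Rayleigh quotient is

$$\frac{\sum_{u\ne v}\operatorname{Cov}(f_u,f_v)}{(m-1)\sum_u\operatorname{Var}f_u}\le\min\Big\{\frac\chi{m-1},\frac{K-1}{K+1}\Big\}.$$

The second bound uses $C_{uv}\le\tanh\sum_{v'}J_{uv'}\le(K-1)/(K+1)$ for $u\ne v$. The gap is therefore $\Omega(k^{-1-2\chi})$. Since $\min\mu_t\ge(K^2k)^{-k}$, Glauber dynamics mixes in polynomial time, and it does so under every conditioning of positions.

Sampling now estimates $\nabla F(t)$ to any inverse polynomial accuracy. It also estimates $F(t)$: for a fixed $y$, the probability $\mu_t(y)$ is a product of $k$ conditional marginals, each at least $1/(K^2k)$. On forests, dynamic programming computes these quantities instead.

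Both the diameter of the box and the norm of the gradient are $O(\sqrt k)$. After $r$ projected gradient steps with gradient errors at most $\eta$, the average iterate is within $O(k/\sqrt r+\eta\sqrt k)$ of the minimum value. Suitable polynomial choices of $r$ and $1/\eta$ finish the proof. □

For self-reducible problems, approximation within a polynomial factor can be boosted to an FPRAS (Sinclair & Jerrum, 1989). Proposition 2.7 permits a particularly direct version, the recursive rejection method of Huber (2006).

Order the labels. Assigning them one at a time gives a tree of at most $n\cdot n!$ admissible instances. Its leaves have size 1 and correspond to the bijections $y$. Put $h_k=\sum_{j=2}^k1/j$. For a node $I$ of size $k$, let $\Psi(I)$ be a rational number with

$$\big|\ln\Psi(I)-\big(\Phi(I)-k+1+(c+2)h_k\big)\big|\le1/n. \tag{6}$$

At a leaf take $\Psi=w(y)$, which satisfies (6). Proposition 2.7 gives

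$$\ln\sum_u\Psi(I_u)\le\Phi(I)-k+1+(c+2)h_k+\frac1n-\frac2k\le\ln\Psi(I).$$

The following procedure, DESCEND, is therefore well defined. Starting at the root:

1. at an internal node $I$, move to $I_u$ with probability $\Psi(I_u)/\Psi(I)$, and fail with the remaining probability;
2. at a leaf, return its bijection.

**Theorem 3.2** *Fix $K$ and $\chi$. The partition function of $(K,\chi)$-admissible instances has an FPRAS. The law $w(y)/Z$ on bijections can be sampled within variation distance $\delta$ in time polynomial in the input length and $\ln(1/\delta)$. For forest templates it can be sampled exactly in expected polynomial time.*

**Proof** Compute each $\Psi(I)$ by Lemma 3.1 when it is first needed, with failure probability $\delta/(2n\cdot n!)$, and store it. We may regard all these values as drawn in advance. With probability at least $1-\delta/2$, they all satisfy (6). Fix such values.

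The transition probabilities telescope, so DESCEND returns $y$ with probability $w(y)/\Psi(\text{root})$. Conditional on success, its output has exactly the required law. By Theorem 2.9, its success probability is

$$Z/\Psi(\text{root})\ge n^{-2c-2}/e .$$

Hence $O(n^{2c+2}\ln(2/\delta))$ trials give the sampler. The success frequency in $O(n^{2c+2}\epsilon^{-2})$ trials, multiplied by $\Psi(\text{root})$, gives the FPRAS by Chebyshev's inequality. On forests (6) holds with certainty, and we repeat until the first success. □

## 4 Application Settings

We now check admissibility. For $\mathrm{PERM}(\mathcal H,\kappa,A)$, take $\tanh J_{uv}=\kappa$ on the edges and $J_{uv}=0$ elsewhere. For maximum degree $\Delta$ we may use $K=A\big(\frac{1+\kappa}{1-\kappa}\big)^\Delta$, so only $\|C\|$ remains to be bounded.

**Matching a tree:** On a forest, $C_{uv}=\kappa^{\operatorname{dist}(u,v)}$. Root each component at a leaf, and let $P_{uv}$ be 1 if $v$ is the parent of $u$ and 0 otherwise. Then $P^\top P$ is diagonal with entries at most $\Delta-1$. Put $G=\sum_{j\ge0}(\kappa P)^j$. Considering the last common ancestor shows that $C\le GG^\top$ entrywise. Hence, for $\kappa<1/\sqrt{\Delta-1}$,

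$$\|C\|\le(1-\kappa\sqrt{\Delta-1})^{-2}.$$

Row sums of $C$ are unbounded once $\kappa\ge1/(\Delta-1)$. The averaging over $u$ in Proposition 2.7 is what carries the algorithm past that point.

**Matching a graph of bounded degree:** Fisher (1967) showed that $C_{uv}$ is at most the sum, over self-avoiding paths from $u$ to $v$, of the product of $\tanh J$ along the path. For $\kappa<1/(\Delta-1)$, every row sum of $C$, and hence $\|C\|$, is therefore at most $1+\Delta\kappa/(1-(\Delta-1)\kappa)$.

**Matching a grid:** For a subgraph of $\mathbb Z^D$, the entries of $C$ are bounded by the infinite-volume two-point function. This function is summable when $\kappa<\tanh\beta_c(D)$ (Aizenman et al., 1987), so $\|C\|$ is bounded.

Combining these bounds with Theorem 2.1, Proposition 2.5 and Theorem 3.2 proves the main result.

**Theorem 4.1** *Let $\mathcal H$ and $\kappa_c$ be as in any row of the table in Section 1.1, and fix $0<\kappa<1<A$. If $\kappa<\kappa_c$, then $\mathrm{PERM}(\mathcal H,\kappa,A)$ has an FPRAS and a polynomial-time approximate sampler. If $\kappa>\kappa_c$, it has no FPRAS unless NP = RP.*

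Theorem 3.2 also covers the following settings.

**Prescribed class sizes:** Labellings that use class $i$ exactly $m_i$ times reduce to bijections by making $m_i$ copies of label $i$ and dividing by $\prod_im_i!$. The number of classes may grow with $n$. This includes correlation clustering with given cluster sizes, and it is the setting of Barvinok and Soberón.

Suppose that $\kappa\le\gamma/\Delta$ for a fixed $\gamma<1$. Then $\|C\|\le1/(1-\gamma)$, and we may take $K=A(1+\gamma)/(1-\gamma)$. So there is an FPRAS even when $\Delta$ is part of the input. For $\gamma>1$, Proposition 2.5 gives hardness at large $\Delta$. For real weights and randomised algorithms, the critical value of their constant is therefore 1, unless NP = RP.

**Cycles:** When the template is a cycle, $Z$ is a weighted sum over tours, and the weights may depend on the position in the tour. Fisher's bound gives $\|C\|\le(1+\kappa)/(1-\kappa)$, so every fixed $\kappa<1$ is tractable.

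**Label ranking:** Let $V$ be the items and $L$ the ranks, with $b_{uv}(i,j)=\exp(\theta_{uv}\mathbf 1_{i<j})$ for each pair of items and unary ratios at most $A$. Take $J_{uv}=|\theta_{uv}|/2$. If $\sum_v|\theta_{uv}|\le2\gamma$ for every $u$, where $\gamma<1$, the instance is $(Ae^2,1/(1-\gamma))$-admissible.

## 5 Conclusions and Future Work

Pairwise models over permutations remain tractable for scores of order $n$, up to a sharp threshold that depends on the template. Below it, the bijection constraint costs a factor $e^{-n}$ relative to the capacity, up to polynomial error. Above it, competition for labels can encode an NP-hard problem even on a forest.

Our results leave open the critical case $\kappa=\kappa_c$. The exponent of the running time depends on $K$ and $\chi$ and grows near the threshold, so a bound with a fixed exponent, perhaps for the Metropolis chain on transpositions, would be valuable. We also do not know for which other template classes unbounded $\|C\|$ marks the onset of hardness.

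## A Bounding Correlations using the Ising Model

Ding, Song and Sun (2023) proved the next inequality for ferromagnetic Ising spins. We need it for arbitrary labels. The proof follows their double induction and mixture argument, and we include it as a tool, without a claim of priority.

**Lemma A.1** *Let $\mu$ and $\mu'$ be pairwise laws on a product of finite label sets. Suppose that they have the same positive pair weights, with $\max b_{uv}\le e^{2J_{uv}}\min b_{uv}$, and positive unary weights with $\operatorname{osc}\ln(a_v/a_v')\le4h_v$. Then their marginals at any position $o$ satisfy $d_{\rm tv}(\mu_o,\mu'_o)\le\mathbb E_{J,h}s_o$.*

**Proof** Induct on $|V|$, and then on the number of nonzero $h_v$. If $h=0$, then $\mu=\mu'$. Otherwise choose $v$ with $h_v>0$, and let $h^0$ be $h$ with this coordinate set to zero. Put

$$m_o^0=\mathbb E_{J,h^0}s_o,\qquad m_o^+=\mathbb E_{J,h^0}[s_o\mid s_v=1]\ge m_o^0.$$

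Since $e^{h_vs_v}$ is proportional to $1+(e^{2h_v}-1)\mathbf 1_{s_v=1}$,

$$\mathbb E_{J,h}s_o=\frac{m_o^0+rm_o^+}{1+r},\qquad r=(e^{2h_v}-1)\frac{1+m_v^0}2. \tag{7}$$

For any $i$ and $j$, the laws $\mu(\cdot\mid y_v=i)$ and $\mu'(\cdot\mid y_v=j)$ have marginals at $o$ within distance $m_o^+$. This is trivial if $o=v$. Otherwise it is the induction hypothesis on $V\setminus\{v\}$, with fields $h_u+J_{uv}$.

Let $t_-$ and $t_+$ be the minimum and maximum of $a_v/a'_v$. For $t\in[t_-,t_+]$, put $g=\min(a_v,ta_v')$. Obtain $\nu$ and $\nu'$ from $\mu$ and $\mu'$ by replacing the unary weight at $v$ with $g$. By induction, their marginals at each position $u$ are within $m_u^0$. Define

$$\rho=\mathbb E_\nu[a_v/g-1],\qquad\rho'=\mathbb E_{\nu'}[ta'_v/g-1].$$

Both are nonnegative and continuous in $t$. We have $\rho'=0$ at $t_-$ and $\rho=0$ at $t_+$, so we can choose $t$ with $\rho=\rho'$. With $E=\{i:a_v(i)>ta_v'(i)\}$,

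$$\rho\le(t_+/t-1)\,\nu_v(E),\qquad\rho'\le(t/t_--1)\,\nu'_v(E^c).$$

Multiply these bounds. Using $(x-1)(y-1)\le(\sqrt{xy}-1)^2$ for $x,y\ge1$, and $t_+/t_-\le e^{4h_v}$, we get

$$\rho\le(e^{2h_v}-1)\frac{\nu_v(E)+\nu'_v(E^c)}2\le r .$$

Finally, $\mu=(\nu+\rho\pi)/(1+\rho)$, where $\pi$ is a mixture of the laws $\mu(\cdot\mid y_v=i)$. The analogous decomposition of $\mu'$ has the same coefficient $\rho$. Hence $d_{\rm tv}(\mu_o,\mu'_o)\le(m_o^0+\rho m_o^+)/(1+\rho)$, which is at most the value in (7). □

**Proof** (of Lemma 2.6) At each position, delete the labels of weight zero. Apply Lemma A.1 on $V\setminus\{u\}$ to the two conditional laws, with $h_{v'}=J_{uv'}$ for every $v'$. The resulting bound is $\mathbb E_{J,0}[s_v\mid s_u=1]=C_{uv}$, which proves the first claim.

Let $X=\mu^i(j)\mu^{i'}(j')/(\mu^i(j')\mu^{i'}(j))>1$ be a cross ratio. Changing the label at $u$ shows that $X\le K^2$. Now replace $f_v$ by a function supported on $\{j,j'\}$, chosen to make the two conditional odds $\sqrt X$ and $1/\sqrt X$. The first claim gives $(\sqrt X-1)/(\sqrt X+1)\le C_{uv}$. Thus

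$$X\le\min\Big\{K^2,\Big(\frac{1+C_{uv}}{1-C_{uv}}\Big)^2\Big\}=1+O(C_{uv}).$$

Choosing a feasible $j'$ with $\mu^i(j')\le\mu^{i'}(j')$ proves the second claim. □

## B The Permanent of a Nearly Constant Matrix

**Proof** (of Lemma 2.2) The permanent is the partition function of an instance with no pair weights. This instance is $(3,1)$-admissible. Theorem 2.9, whose proof does not use Section 2.1, therefore gives $\ln\operatorname{per}=\Phi-m+O(\ln m)$.

Here $F(0)=m\ln m$ and $\nabla F(0)=\rho$. A minimiser of $F$ has oscillation at most $\ln\frac{1+\eta}{1-\eta}\le3\eta$. On the convex set

$$\mathcal T=\Big\{t:\sum_it_i=0,\ \operatorname{osc}t\le3\eta\Big\},$$

the positions are independent under $\mu_t$, and each label has probability $e^{O(\eta)}/m$. A variance is the minimum of the mean squared deviation from a constant, so $z^\top\nabla^2F(t)z=e^{O(\eta)}\|z\|^2$ whenever $\sum_iz_i=0$. Hence

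$$F(t)=m\ln m+\langle\rho,t\rangle+e^{O(\eta)}\|t\|^2/2\qquad(t\in\mathcal T).$$

Completing the square bounds $\Phi$ from below. For the upper bound, take $t=-e^{-c_0\eta}\rho\in\mathcal T$, where $c_0\ge0$ is the implied constant in the last display. Together these give $\Phi=m\ln m-e^{O(\eta)}\|\rho\|^2/2$. Stirling's formula finishes the proof. □
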